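# Feedforward Networks on Analytic Features are Universal Approximators if and only if the Features Separate Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Hornik, Stinchcombe and White proved that sums of squashed affine functions approximate every Borel function in measure. We show that the linear structure behind this theorem is unnecessary. Let each hidden unit read one feature φ(t, x), where x lies in any standard Borel space and φ is real analytic in a parameter t ranging over a connected open set. For every squashing function, these networks are universal if and only if the features separate points. The features need not be linear or continuous in x, and they are never added or multiplied before squashing. Approximation holds for every input distribution, in measure and in $L_p$ for 0 < p < 1. The statement is false for p = 1, and false if "analytic" is replaced by "smooth."*

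**Keywords**—Feedforward networks, Universal approximation, Convergence in measure, Nonlinear features, Stone-Weierstrass Theorem, Squashing functions.

## 1. INTRODUCTION

Hornik, Stinchcombe, and White (1989, Theorem 2.4), cited below as HSW, showed that networks with one hidden layer and any squashing function approximate continuous functions uniformly on compacta, and Borel functions in measure for every input distribution. Their proof has two steps. Networks that may multiply their units are dense by the Stone-Weierstrass Theorem, because affine functions separate points. The products are then removed by a trigonometric identity, because a sum of affine functions is affine.

Separation of points is clearly indispensable. Is closure under addition? Suppose that each unit sees only the distance from the input to a point on a curve, or only one moving average of a time series. Can a linear output layer recover all the interactions among such features? We show that it can, in the sense of approximation used by HSW for measurable functions, whenever the features form a connected analytic family.

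Most work since HSW, Cybenko (1989) and Funahashi (1989) retains the additive structure. Hornik (1991) and Leshno, Lin, Pinkus, and Schocken (1993) enlarged the class of activation functions; see Pinkus (1999). Stinchcombe (1999) allowed general input spaces with a vector space of features, and Cuchiero, Schmocker, and Teichmann (2023) work with separating families closed under addition. Galimberti (2026) obtains $L_p$ results, $p\ge1$, for inputs in Fréchet spaces. Ismailov (2026) admits general feature families, taking as a hypothesis that sums of functions of single features are dense.

That hypothesis can fail for very simple separating families. Vostrecov and Kreines (1961) and Lin and Pinkus (1993) proved that sums of functions $u(w\cdot x)$, $w\in W$, are uniformly dense on compacta exactly when no nonzero homogeneous polynomial vanishes on $W$. This excludes the features $x_0+tx_1+t^2x_2$. The corresponding problem for radial features is delicate already in the plane (Agranovsky & Quinto, 1996).

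Such obstructions are continuous linear functionals, and they need not survive in a topology that is not locally convex. De Leeuw (1976) and Shapiro (1978) showed that in $L_p$, $p<1$, a character can lie in the closed span of other characters. Peetre (1975) showed that a function and its derivative can be approximated independently in these spaces. We borrow the first idea, and the second suggested our key step (Lemma A.3): if networks approximate all functions of each feature along a curve, they also approximate all functions of the curve's derivative. Differentiation then supplies the sums of features that the architecture lacks. To our knowledge, the resulting Stone-Weierstrass theorem without sums or products of features is new.

Section 2 states the results and Section 3 discusses their scope. All proofs are in the appendix.

## 2. MAIN RESULTS

Throughout, $(X,\mathcal B)$ is a measurable space, $\mu$ is a probability measure on it, and $T$ is a nonempty connected open subset of $R^m$.

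### Definition 2.1

A *feature family* is a function $\varphi:T\times X\to R$ such that each $\varphi_t=\varphi(t,\cdot)$ is measurable. It is *smooth* (respectively *analytic*) if $\varphi(\cdot,x)$ is infinitely differentiable (respectively real analytic) for every $x$. It *separates points* if for all $x\ne y$ there is a $t$ with $\varphi_t(x)\ne\varphi_t(y)$. We write $\sigma(\varphi)$ for the σ-field generated by all the $\varphi_t$. □

No bound uniform in $x$ is required. Derivatives $\partial^\alpha\varphi_t$ are always taken in $t$.

### Definition 2.2

A *squashing function* is a nondecreasing $\Psi:R\to[0,1]$ with limits 0 at $-\infty$ and 1 at $+\infty$. The class $\Sigma(\Psi,\varphi)$ consists of the networks

$$f(x)=\sum_{j=1}^q\beta_j\Psi\big(a_j\varphi(t_j,x)+b_j\big),\qquad t_j\in T,\quad a_j,b_j,\beta_j\in R,\quad q=1,2,\dots\quad\square$$

We call $a_j$ the gain of unit $j$. The networks of HSW are the case $T=X=R^r$, $\varphi(t,x)=t\cdot x$.

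### Definition 2.3

A *loss* is a continuous, concave, nondecreasing $\ell:[0,\infty)\to[0,\infty)$ that vanishes exactly at 0. It is *sublinear* if $\ell(s)/s\to0$ as $s\to\infty$. Put $|f|_\ell=\int\ell(|f|)\,d\mu$. For a σ-field $\mathcal F\subset\mathcal B$, let $L_\ell(\mathcal F)$ be the space of $\mathcal F$-measurable $f$ with $|f|_\ell<\infty$, with metric $|f-g|_\ell$. Functions equal almost everywhere are identified. □

The loss $\min(s,1)$ gives all measurable functions with convergence in measure, which is the $\rho_\mu$-convergence of HSW. The losses $s^p$, $0<p<1$, give the spaces $L_p$. All of these are sublinear.

The basic result is local in the parameter.

### Theorem 2.1

Let $\varphi$ be smooth, let $t_0\in T$, and let $\mathcal J$ be the σ-field generated by the functions $\partial^\alpha\varphi_{t_0}$, $|\alpha|\ge0$. For every squashing function $\Psi$, every $\mu$ and every sublinear loss $\ell$, the closure of $\Sigma(\Psi,\varphi)$ contains $L_\ell(\mathcal J)$. □

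A network is a sum of functions of one feature each. Its limits nevertheless include joint functions of all the Taylor coefficients. For analytic families this determines the closure.

### Theorem 2.2

Let $\varphi$ be analytic. For every squashing function $\Psi$, every $\mu$ and every sublinear loss $\ell$, the closure of $\Sigma(\Psi,\varphi)$ in $L_\ell(\mathcal B)$ is $L_\ell(\sigma(\varphi))$. □

Hence product units, mixing of features and additional layers would not enlarge the closure.

Our main result follows. A *standard Borel space* is a Borel subset of a complete separable metric space, with its Borel sets.

### Theorem 2.3

Let $X$ be a standard Borel space, $\varphi$ an analytic family and $\Psi$ any squashing function. The following are equivalent.

(a) $\varphi$ separates points.

(b) For every $\mu$, $\Sigma(\Psi,\varphi)$ is dense in measure in the Borel functions on $X$.

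(c) For every $\mu$ and every sublinear loss $\ell$, $\Sigma(\Psi,\varphi)$ is dense in $L_\ell(\mathcal B)$. □

For $\varphi(t,x)=t\cdot x$, statement (b) is the theorem of HSW on measurable functions.

For convergence in measure the units can be restricted further. Call $S\subset T$ a *set of uniqueness* if no nonzero real analytic function on $T$ vanishes on $S$. When $m=1$, any sequence of distinct points converging in $T$ is such a set.

### Theorem 2.4

Let $\varphi$ be analytic and let $S$ be a set of uniqueness. For every $\mu$, each of the following collections spans a space dense in measure in the $\sigma(\varphi)$-measurable functions:

(a) $\{\Psi(\varphi_t+b):t\in S,\ b\in R\}$, for any squashing function $\Psi$;

(b) $\{G(a\varphi_t+b):t\in S,\ a,b\in R\}$, for any locally integrable Borel function $G$ that is not almost everywhere equal to a polynomial. □

Thus a fixed sequence of features with all gains equal to one is enough. With adjustable gains, activations such as the rectifier are covered too.

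In finite dimensions the construction has polynomial size.

### Theorem 2.5

Let $X=[0,1]^r$, let $T$ be an interval, and let $\varphi$ be jointly real analytic on $T\times U$ for some open $U\supset X$. Suppose that $\varphi$ separates the points of $X$, and let $0<p<1$. There is a constant $A$, depending only on $\varphi$ and $p$, with the following property. For every squashing function $\Psi$, every $\mu$, every 1-Lipschitz $g:X\to[-1,1]$ and every $\varepsilon\in(0,1/2]$, some $f\in\Sigma(\Psi,\varphi)$ with at most $\varepsilon^{-A}$ hidden units satisfies $\int|f-g|^p\,d\mu\le\varepsilon$. □

The next result shows that the class of losses in Theorem 2.3 is exact, and that smoothness cannot replace analyticity.

### Theorem 2.6

Let $\Psi$ be any squashing function, let $T=R$, and let $\mu$ be Lebesgue measure on the indicated cube.

(a) The analytic family $x_0+tx_1+t^2x_2$ separates the points of $[0,1]^3$. If the loss $\ell$ is not sublinear, its networks are not dense in $L_\ell(\mathcal B)$.

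(b) There is a smooth separating family on $[0,1]^2$ whose networks are not dense in measure. □

By (a), separation does not imply density in $L_1$, nor uniform density on all compacta. Uniform density does hold after one set of small probability is discarded, and this set does not depend on the target.

### Corollary 2.1

Let $X$ be a complete separable metric space and $\varphi$ an analytic separating family. For every $\Psi$, $\mu$ and $\varepsilon>0$ there is a compact $K$ with $\mu(K)>1-\varepsilon$ such that every continuous function on $K$ is a uniform limit on $K$ of members of $\Sigma(\Psi,\varphi)$. □

We give two applications. In both, "universal" means that (b) and (c) of Theorem 2.3 hold.

### Corollary 2.2

Let $c:T\to R^r$ be analytic. Networks of radial units $\Psi(a|x-c(t)|^2+b)$ are universal on $R^r$ if and only if $c(T)$ lies in no affine hyperplane. □

In every dimension, therefore, the centers may be confined to an arbitrarily short arc.

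### Corollary 2.3

Let $X$ be the set of real sequences $(x_0,x_1,\dots)$ with $\limsup|x_k|^{1/k}\le1$, and let $T$ be any open subinterval of $(-1,1)$. The networks

$$\sum_j\beta_j\Psi\Big(a_j\sum_{k\ge0}t_j^kx_k+b_j\Big),\qquad t_j\in T,$$

are universal on $X$. □

If $x_k$ is the input received $k$ periods ago, each inner sum is the state of a scalar leaky integrator. Universality theorems for linear filters (Boyd & Chua, 1985; Gonon & Ortega, 2020) use a readout that combines several states nonlinearly. Here each state is squashed separately and the results are added.

The contrast with least squares is extreme. Let the $x_k$ be independent standard normal variables and put $g=x_1^2-1-x_0x_2$. With $\tau$ the variance of $\varphi_t=\sum t^kx_k$,

$$E[x_jx_k\mid\varphi_t]=\delta_{jk}+t^{j+k}(\varphi_t^2/\tau^2-1/\tau).$$

So $E[g\mid\varphi_t]=0$ for all $t$, and the best network approximation to $g$ in $L_2$ is zero. Yet networks approximate $g$ arbitrarily well in every $L_p$ with $p<1$.

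## 3. DISCUSSION AND CONCLUDING REMARKS

For a connected analytic family, loss of information is the only obstacle to approximation in measure. Any measurable function of all the features together is a limit of sums of functions of one feature at a time. The additive structure used by HSW can be dropped, along with the finite dimension of the input and continuity in it.

There is a price. If a target lies outside the $L_1$ closure, its approximants cannot be uniformly integrable, so they must make large errors on rare inputs. The example after Corollary 2.3 shows that minimizing squared error need not find them. The results therefore bear on classification and on regression with robust losses. We make no claim about training algorithms.

Two questions remain open. The exponent obtained in Theorem 2.5 is large, and we do not know the best one. For families that are smooth but not analytic, Theorem 2.1 gives a sufficient condition for universality, and we do not know a necessary and sufficient one.

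## MATHEMATICAL APPENDIX

Besides textbook real and functional analysis, we use three results. The last two are needed only for Theorem 2.5.

**Lusin-Souslin Theorem** (Kechris, 1995, Section 15.A). An injective Borel map between standard Borel spaces sends Borel sets to Borel sets.

**Frisch's Theorem** (Frisch, 1967). The ring of germs of real analytic functions along a compact cube is Noetherian.

**Łojasiewicz Inequality** (Bierstone & Milman, 1988, Theorem 6.4). Let $u,v$ be real analytic near a compact cube $Q$, and suppose $v$ vanishes at every zero of $u$ in $Q$. Then $|v|\le C|u|^\gamma$ on $Q$ for some $C,\gamma>0$.

We allow complex output weights and complex targets. Taking real parts recovers the real statements without adding units. Concavity of $\ell$ gives

$$|f+g|_\ell\le|f|_\ell+|g|_\ell,\qquad|cf|_\ell\le\max(1,|c|)\,|f|_\ell,\qquad|f|_\ell\le\ell(\|f\|_1).$$

Let $V$ be the closure of $\Sigma(\Psi,\varphi)$ in $L_\ell(\mathcal B)$, where $\ell$ is sublinear. By these inequalities $V$ is a linear space, closed under $L_1$ limits and hence under bounded pointwise limits. Define

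$$\Lambda=\{\xi:X\to R\ \text{measurable}:\ e^{ia\xi}\in V\text{ for all }a\in R\}.$$

This set is closed under real scalar multiplication. We shall show that it contains a large vector space.

**Lemma A.1.** $\varphi_t\in\Lambda$ for every $t\in T$.

*Proof.* As $a\to\infty$, the single unit $\Psi(a(\varphi_t-c)+\sqrt a)$ converges boundedly and pointwise to $1_{\{\varphi_t\ge c\}}$. Every bounded continuous function of $\varphi_t$ is a bounded pointwise limit of linear combinations of these indicators. □

**Lemma A.2.** For an integer $N\ge2$ put $\kappa_N=\ell(N^{-1/3})+N^{-1/3}\ell(N^{1/3})$. Let $v$, $\eta$ and $\zeta_n$, $0<|n|<N$, be real measurable functions. There are complex numbers $c_n$ with $|c_n|\le1$ such that

$$\Big|e^{iv}-\sum_{0<|n|<N}c_ne^{i\zeta_n}\Big|_\ell\le\kappa_N+\sum_{0<|n|<N}\big|\min(2,|v+n\eta-\zeta_n|)\big|_\ell.\tag{1}$$

*Proof.* The Fejér kernel

$$F_N(\theta)=\sum_{|n|<N}(1-|n|/N)e^{in\theta}=\frac{\sin^2(N\theta/2)}{N\sin^2(\theta/2)}$$

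is nonnegative and has mean one on $[-\pi,\pi]$. There it is at most $\pi^2/(N\theta^2)$, so $F_N\le N^{-1/3}$ when $|\theta|\ge\pi N^{-1/3}$. The remaining interval has normalized length $N^{-1/3}$, and the mean of $F_N$ over it is at most $N^{1/3}$. Jensen's inequality on that interval yields

$$\frac1{2\pi}\int_{-\pi}^{\pi}\ell(F_N(\theta))\,d\theta\le\kappa_N.$$

By periodicity and Fubini's theorem, some $\theta$ satisfies $|F_N(\eta+\theta)|_\ell\le\kappa_N$. With $c_n=-(1-|n|/N)e^{in\theta}$ we have

$$e^{iv}-\sum_{0<|n|<N}c_ne^{i(v+n\eta)}=e^{iv}F_N(\eta+\theta).$$

Now replace each $v+n\eta$ by $\zeta_n$ and use $|e^{iy}-e^{iz}|\le\min(2,|y-z|)$. □

**Lemma A.3.** Suppose that $\xi_s\in\Lambda$ for all real $s$ near 0, and that $(\xi_s-\xi_0)/s$ converges pointwise to a real function $v$ as $s\to0$. Then $v\in\Lambda$.

*Proof.* The hypothesis also holds for $a\xi_s$ and $av$, so it suffices to show $e^{iv}\in V$. Fix $N$. For large $\lambda>0$ apply Lemma A.2 with

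$$\eta=\lambda\xi_0,\qquad s_n=\frac1{n\lambda},\qquad\zeta_n=n\lambda\,\xi_{s_n}.\tag{2}$$

Each $e^{i\zeta_n}$ belongs to $V$, and

$$v+n\eta-\zeta_n=v-\frac{\xi_{s_n}-\xi_0}{s_n}\longrightarrow0$$

pointwise as $\lambda\to\infty$. By bounded convergence the sum on the right of (1) tends to zero. Hence the distance from $e^{iv}$ to $V$ is at most $\kappa_N$. Since $\ell$ is sublinear, $\kappa_N\to0$. □

**Lemma A.4.** If $E\subset\Lambda$ is a real vector space, then $L_\ell(\sigma(E))\subset V$.

*Proof.* Let $h$ be bounded and $\sigma(E)$-measurable, with $\int he^{i\xi}d\mu=0$ for all $\xi\in E$. For $\xi_1,\dots,\xi_k\in E$, the image of $h\,d\mu$ under $(\xi_1,\dots,\xi_k)$ has zero Fourier transform, so it vanishes. Thus $h\,d\mu$ vanishes on an algebra of sets generating $\sigma(E)$, and $h=0$ almost everywhere.

By the Hahn-Banach theorem the functions $e^{i\xi}$ span a dense subspace of $L_1(\sigma(E))$. So $V$ contains all bounded $\sigma(E)$-measurable functions. These are dense in $L_\ell(\sigma(E))$ by truncation and dominated convergence. □

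### Proof of Theorem 2.1

Call a finite set $I$ of multi-indices *good* if, for every $t\in T$, the real span of $\{\partial^\alpha\varphi_t:\alpha\in I\}$ lies in $\Lambda$. By Lemma A.1, $\{0\}$ is good.

Let $I$ be good and let $e_j$ be a coordinate vector. Given $t\in T$ and real numbers $a_\alpha,b_\alpha$, the function

$$\xi_s=\sum_{\alpha\in I}(a_\alpha+sb_\alpha)\,\partial^\alpha\varphi_{t+se_j}$$

lies in $\Lambda$ for small $s$. By Lemma A.3, so does its derivative at $s=0$, which is

$$\sum_{\alpha\in I}b_\alpha\,\partial^\alpha\varphi_t+\sum_{\alpha\in I}a_\alpha\,\partial^{\alpha+e_j}\varphi_t.$$

Hence $I\cup(I+e_j)$ is good. By iteration, every finite set of multi-indices is contained in a good set. The span $E$ of all the $\partial^\alpha\varphi_{t_0}$ therefore lies in $\Lambda$, and Lemma A.4 applies. □

### Proof of Theorem 2.2

Networks are $\sigma(\varphi)$-measurable, and a sequence converging in $L_\ell$ has an almost everywhere convergent subsequence. So $V\subset L_\ell(\sigma(\varphi))$. By Theorem 2.1 it remains to show that each $\varphi_t$ is $\mathcal J$-measurable.

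Choose a path $z:[0,1]\to T$ from $t_0$ to $t$. For given $n$ put $d_j=z((j+1)/n)-z(j/n)$, $0\le j<n$, and define

$$u^{n,0}_\alpha=\partial^\alpha\varphi_{t_0},\qquad u^{n,j+1}_\alpha=\sum_\beta u^{n,j}_{\alpha+\beta}\,\frac{d_j^\beta}{\beta!},$$

with value zero wherever the series fails to converge absolutely. All these functions are $\mathcal J$-measurable.

Fix $x$. By compactness there is a $\delta>0$ such that the Taylor series of $\varphi(\cdot,x)$ and of its derivatives, at any point of the path, converge absolutely to those functions within distance $\delta$. Thus $u_0^{n,n}(x)=\varphi_t(x)$ for all large $n$. So $\varphi_t$ is a pointwise limit of $\mathcal J$-measurable functions. □

### Proof of Theorem 2.3

Assume (a), and let $T_0$ be a countable dense subset of $T$. By continuity in $t$, the Borel map $x\mapsto(\varphi_t(x))_{t\in T_0}$ is injective. By the Lusin-Souslin Theorem, every Borel subset of $X$ is the preimage of a Borel set under this map. Hence $\sigma(\varphi)=\mathcal B$, and Theorem 2.2 gives (c).

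Statement (b) is the case $\ell(s)=\min(s,1)$ of (c).

If $x\ne y$ are not separated, every network takes equal values at $x$ and $y$. Then (b) fails for $\mu=(\delta_x+\delta_y)/2$ and the target $1_{\{x\}}$. □

The next lemma adapts standard one-dimensional arguments (Leshno et al., 1993; Pinkus, 1999, Section 3).

**Lemma A.5.** Let $\xi$ be a bounded real measurable function on a finite measure space, and let $\Psi$ and $G$ be as in Theorem 2.4. Each power $\xi^k$, $k\ge0$, lies in the closure in measure of the span of $\{\Psi(\xi+b)\}_b$, and also in that of $\{G(a\xi+b)\}_{a,b}$.

*Proof.* Denote the measure by $\mu$. Let a bounded $h$ annihilate every $\Psi(\xi+b)$, and let $\nu$ be the image of $h\,d\mu$ under $-\xi$. Then $\Psi*\nu=0$. The distributional derivative of $\Psi$ is a probability measure $P$, and $P*\nu=0$. The Fourier transform of $P$ is nonzero near the origin. That of $\nu$ is entire, because $\nu$ has compact support. Hence $\nu=0$, so $h$ annihilates $\xi^k$. The Hahn-Banach theorem in $L_1$ gives the first assertion.

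For the second, let $Z_1,Z_2,\dots$ be independent with a smooth compactly supported density $\chi$, and put $H=G*\chi$. Fix $a,b$. By the law of large numbers,

$$E\Big|\frac1n\sum_{j\le n}G(a\xi(x)+b-Z_j)-H(a\xi(x)+b)\Big|\to0$$

for each $x$. The left side is at most $2(|G|*\chi)(a\xi(x)+b)$, which is bounded in $x$. Integrating in $x$ and selecting realizations shows that $H(a\xi+b)$ lies in the closure.

Difference quotients of order $k$ in $a$, at $a=0$, converge uniformly to $H^{(k)}(b)\xi^k$. Some choice of $\chi$ and $b$ has $H^{(k)}(b)\ne0$. Otherwise $G^{(k)}=0$ as a distribution, and $G$ would be a polynomial almost everywhere. □

### Proof of Theorem 2.4

Take closed balls $T_1,T_2,\ldots\subset T$ whose interiors cover $T$, and put

$$C_j(x)=\sup_\alpha\sup_{t\in T_j}\big(|\partial^\alpha\varphi_t(x)|/\alpha!\big)^{1/(|\alpha|+1)}.$$

This is finite by analyticity, and measurable because countably many $t$ suffice. Given $\varepsilon>0$, remove for each $j$ a set of measure less than $\varepsilon2^{-j}$ off which $C_j$ is bounded. The remaining set $X'$ has measure greater than $1-\varepsilon$.

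Near any point of $T$, the functions $\varphi(\cdot,x)$, $x\in X'$, extend holomorphically to a common polydisc with a common bound. Consequently, for bounded measurable $h$, the moments

$$M_k(t)=\int_{X'}h\varphi_t^k\,d\mu$$

are analytic on $T$. If all $M_k$ vanish on $S$, they vanish on $T$. For each $t$, the image of $1_{X'}h\,d\mu$ under $\varphi_t$ then has compact support and zero moments, so it is zero. Thus $h$ annihilates on $X'$ every bounded Borel function of any single $\varphi_t$.

By the Hahn-Banach theorem, every network of Definition 2.2 is an $L_1(X')$ limit of combinations of the powers $\varphi_t^k$, $t\in S$. By Lemma A.5 it is a limit in measure on $X'$ of combinations from either collection. Since $\varepsilon$ is arbitrary, Theorem 2.2 finishes the proof. □

### Proof of Theorem 2.5

Take $\ell(s)=s^p$. Constants depend only on $\varphi$ and $p$. After an affine change of parameter we may assume $[-1,1]\subset T$.

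*Step 1: finitely many derivatives determine the input.* By Frisch's Theorem on $X\times X$, the ideal generated by the functions $\partial^j\varphi_0(x)-\partial^j\varphi_0(y)$, $j\ge0$, is generated by those with $j\le k$, for some $k\ge1$. Put $J=(\varphi_0,\partial\varphi_0,\dots,\partial^k\varphi_0)$. If $J(x)=J(y)$, all derivatives at 0 agree, so $\varphi(\cdot,x)=\varphi(\cdot,y)$ and $x=y$. The Łojasiewicz Inequality, applied to the squared distances, gives

$$|x-y|\le C|J(x)-J(y)|^\gamma\qquad(x,y\in X),\tag{3}$$

where we may take $\gamma\le1$. Let $B\ge1$ bound $|\partial^j\varphi_t(x)|$ for $j\le k+1$, $|t|\le1$ and $x\in X$.

*Step 2: exponentials.* We show by induction on $j=0,\dots,k$ that there is a constant $A_j$ with the following property. If

$$M\ge2,\qquad|t|\le1-j/k,\qquad v=\sum_{l\le j}a_l\,\partial^l\varphi_t,\qquad\sum_l|a_l|\le M,$$

with real $a_l$, then some network $f$ with at most $M^{A_j}$ units has $|e^{iv}-f|_\ell\le1/M$.

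For $j=0$, put $\delta=(2M)^{-1/p}$. On $[-B,B]$, the function $u\mapsto e^{ia_0u}$ is within $\delta$ of a combination of at most $2BM/\delta+1$ indicators $1_{\{u\ge c\}}$. As in Lemma A.1, each indicator can be replaced by one unit with arbitrarily small error.

For $j\ge1$ and $|s|\le1/k$, put

$$\xi_s=a_j\,\partial^{j-1}\varphi_{t+s}+s\sum_{l<j}a_l\,\partial^l\varphi_{t+s}.$$

Taylor's theorem gives $|v-(\xi_s-\xi_0)/s|\le BM|s|$. Choose $N\ge2$, and then $\lambda\ge k$, so that

$$\kappa_N=N^{-p/3}+N^{-(1-p)/3}\le\frac1{3M},\qquad2N\Big(\frac{BM}\lambda\Big)^p\le\frac1{3M}.$$

Both can be taken below fixed powers of $M$. With the choices (2), the right side of (1) is at most $2/(3M)$.

Each $\zeta_n$ is a combination of derivatives of order at most $j-1$ at the point $t+s_n$, and $|t+s_n|\le1-(j-1)/k$. The absolute values of its coefficients sum to at most $N\lambda M$. Apply the induction hypothesis to each $\zeta_n$ with $M'=6N\lambda M$. This adds an error of at most $2N/M'\le1/(3M)$. It uses at most $2N(M')^{A_{j-1}}$ units, which is bounded by a fixed power of $M$.

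*Step 3: Lipschitz targets.* By (3), $g=h\circ J$, where $h$ is $\gamma$-Hölder on $J(X)$ with constant $C$. Extend $h$ to $R^{k+1}$ by $\inf_{z\in J(X)}(h(z)+C|\cdot-z|^\gamma)$ and truncate it to $[-1,1]$. Multiply by a fixed Lipschitz cutoff with values in $[0,1]$, equal to one on $[-B,B]^{k+1}$ and supported in $(-2B,2B)^{k+1}$. Extend the result with period $4B$ in each variable.

The product Fejér mean of order $n$ approximates this function uniformly within $C'n^{-\gamma/2}$. It has at most $(2n)^{k+1}$ terms. Their coefficients have modulus at most one, and their frequency vectors have absolute coordinate sum at most $2(k+1)n$.

Choose $n$ with $(C'n^{-\gamma/2})^p\le\varepsilon/2$. Apply Step 2 to each term composed with $J$, taking $j=k$, $t=0$ and $M=2(2n)^{k+1}/\varepsilon$. The total error is at most $\varepsilon$. Since $n$ and $M$ can be taken below fixed powers of $1/\varepsilon$, so can the number of units. □

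### Proof of Theorem 2.6

(a) Separation is clear. The ratio $\ell(s)/s$ is nonincreasing. If its limit $c$ is positive, then $\ell(s)\ge cs$, so convergence in $L_\ell$ implies convergence in $L_1$.

Let $D=\partial_{x_0}\partial_{x_2}-\partial_{x_1}^2$. Every function $u(x_0+tx_1+t^2x_2)$ with $u$ bounded and measurable is annihilated by $D$ in the sense of distributions. This is immediate for smooth $u$ and follows in general by mollification. So $D$ annihilates every $L_1$ limit of networks on the open cube. But $Dx_1^2=-2$.

(b) Let $\varphi(t,x)=\chi_1(t)x_1+\chi_2(t)x_2$, where $\chi_1,\chi_2$ are nonzero smooth functions with disjoint supports. This family separates points. Every network has the form $u_1(x_1)+u_2(x_2)$, and so satisfies

$$f(x_1,x_2)-f(x_1,y_2)-f(y_1,x_2)+f(y_1,y_2)=0.$$

A limit in measure satisfies the same identity almost everywhere on $[0,1]^4$. The function $x_1x_2$ does not. □

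### Proof of Corollary 2.1

Choose a compact $K_0$ with $\mu(K_0)>1-\varepsilon/3$, and a dense sequence $g_1,g_2,\dots$ in $C(K_0)$. By Theorem 2.3, each $g_j$ is an almost everywhere limit of networks on $K_0$. By Egorov's theorem the convergence is uniform off a set $E_j$ of measure less than $\varepsilon2^{-j}/3$. Choose a compact $K\subset K_0\setminus\bigcup E_j$ with $\mu(K)>1-\varepsilon$. By the Tietze extension theorem, the restrictions of the $g_j$ are dense in $C(K)$. □

### Proof of Corollary 2.2

The features $|x-c(t)|^2$ fail to separate $x\ne y$ exactly when $c(T)$ lies in the perpendicular bisector of $x$ and $y$. Every affine hyperplane is such a bisector. Apply Theorem 2.3. □

### Proof of Corollary 2.3

The set $X$ is Borel in the space of all real sequences. Each series $\sum t^kx_k$ is analytic on $(-1,1)$, and its values on $T$ determine its coefficients. Apply Theorem 2.3. □
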